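# The cost of cancellation in inhomogeneous perturbation of random walks in the quarter plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inhomogeneous perturbation method of Bai and Goseling approximates the stationary distribution of a random walk in the quarter plane by a sum of real geometric terms that satisfy the interior balance equations. We determine how small its error bound can be made when the number of terms is unrestricted and the absolute values of the coefficients sum to at most $M$.

We consider non-degenerate nearest-neighbour walks with non-zero drift in both coordinates, a Foster function with bounded increments, boundary rates compatible with the method, and a stationary generating function that is not rational. The optimal bound is $M^{-\omega/(1-\omega)+o(1)}$, where $\omega\in(0,1)$ is a harmonic measure on the complex curve of the walk. The stationary distribution is also a conditionally convergent series of real geometric terms, and $\omega$ is the supremum of the possible orders of convergence.

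For the symmetric walk with joint departures, outside its product-form case, $\omega<0.114$ at load $1/3$, and $\omega$ has order $\epsilon^3$ at load $1-\epsilon$. In heavy traffic, an error below a certain fixed power of $\epsilon$ requires $M\ge\exp(c\epsilon^{-3})$.

## 1 Introduction

Let $R$ be a continuous-time random walk on $S=\{0,1,\dots\}^2$ with stationary distribution $\pi$. The Markov reward approach [15] bounds a stationary performance measure of $R$ by comparing $R$ with a perturbed walk $\bar R$ whose stationary distribution $\bar\pi$ is known. Product-form distributions are used in [11], and coupled sums of geometric terms in [7]. Bai and Goseling [2] let the perturbed rates vary along the axes. This allows them to use

$$\bar\pi(n_1,n_2)=\sum_{k=1}^K c_k\rho_k^{n_1}\sigma_k^{n_2}, \tag{1}$$

with no coupling between the points $(\rho_k,\sigma_k)$. These points only have to lie on the curve $Q\subset(0,1)^2$ of the interior balance equation. The optimization over the points and the coefficients is left open in [2].

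The signs of the coefficients matter. The explicit feasibility criterion [2, Theorem 3.4] requires $c_k>0$. Under that criterion each term is feasible by itself, and the bound of [2, Theorem 4.2] is linear in the $c_k$, so it is an average of product-form bounds. With both signs the terms can cancel, and $\sum_k|c_k|$ measures the amount of cancellation. This sum also controls the effect of rounding on (1). We ask how much cancellation a given accuracy requires, however many terms are used.

Earlier work on signed sums concerns exact representations. The compensation approach [1] gives infinite sums for walks without steps to the east, north or northeast. Chen, Boucherie and Goseling show that exact sums of several terms need a coupled structure and a negative coefficient [5, 6]. Under a regularity condition, they also show that absolutely convergent infinite sums exclude these three steps [5]. The later paper [3] treats the other ingredient of the error bound, the bias terms. These works give no quantitative lower bound for approximation by (1).

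Our tools come from two sources. The contour integrals and meromorphic continuation of Section 3 are Malyshev's method [8, 12], and we include the proofs in the form we need. Harmonic measure classically describes the loss of accuracy in analytic continuation; see [13, 14] for the numerical side. Barnett and Betcke [4] study a related growth of coefficients in the method of fundamental solutions.

Under assumptions (A1)–(A3) below, and for a generating function that is not rational, our contributions are the following.

- The best error bound with $\sum|c_k|\le M$ is $M^{-\omega/(1-\omega)+o(1)}$, and so is the best total variation error (Theorem 4.5). The lower bound covers the construction of [2]. The upper bound uses a variant that perturbs both directions along each axis. The exponent $\omega$ is at most a number $\omega_Q<1$ that depends only on the interior rates.
- The distribution $\pi$ is an infinite series of uncoupled real geometric terms, although the walk has a step to the east, north or northeast. Absolute convergence therefore cannot be dropped from [5]. An error $O(K^{-\gamma})$ after $K$ terms is possible for $\gamma<\omega$ and impossible for $\gamma>\omega$ (Theorem 4.7).
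- For the example of [2] we express $\omega$ through an explicit planar domain (Theorem 5.1). We also prove an exponential lower bound on the coefficients in heavy traffic (Theorem 5.2).

Section 2 fixes the model and Section 3 defines $\omega$. Section 4 proves the general results, Section 5 treats the example, and Section 6 discusses the scope of the results.

## 2 Model and problem formulation

The walk jumps from $n=(n_1,n_2)$ to $n+(i,j)$, where $i,j\in\{-1,0,1\}$ and $(i,j)\neq(0,0)$, at rate $q_{i,j}(n)$. As in [2], this rate is $q_{i,j}$ in the interior, $h_{i,j}$ on the horizontal axis, $v_{i,j}$ on the vertical axis and $r_{i,j}$ at the origin. Write $\mathcal G$ for the generator, $|n|=n_1+n_2$ and $\pi_0=\pi(0,0)$. Positive constants $c,C$ may change from line to line. We make three assumptions.

**(A1)** The steps with $q_{i,j}>0$ lie in no closed half-plane bounded by a line through the origin. Both drifts $m_1=\sum iq_{i,j}$ and $m_2=\sum jq_{i,j}$ are non-zero.

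**(A2)** We have $h_{i,1}=q_{i,1}$ and $v_{1,j}=q_{1,j}$ for all $i,j$. Moreover $r_{1,1}=q_{1,1}$, $r_{1,0}=h_{1,0}$ and $r_{0,1}=v_{0,1}$.

**(A3)** The walk is irreducible. Some $V\ge0$ with bounded increments between neighbouring states satisfies $\mathcal GV\le-1$ outside a finite set.

By Foster's criterion [9], (A3) implies positive recurrence, so at least one drift is negative. Put

$$\hat q(\rho,\sigma)=\sum_{(i,j)}q_{i,j}(\rho^{-i}\sigma^{-j}-1),\qquad Q=\{(\rho,\sigma)\in(0,1)^2:\hat q(\rho,\sigma)=0\},$$

and define $\hat h,\hat v,\hat r$ in the same way. By (A2), a geometric term on $Q$ satisfies the balance equation at every interior state.

A *geometric sum* is a function of the form (1) with real coefficients and distinct points of $Q$. Its *size* is $\sum|c_k|$. A *perturbed walk* $\bar R$ is any nearest-neighbour chain on $S$ with bounded rates $\bar q_{i,j}(n)$, together with a stationary probability distribution $\bar\pi$ that is a geometric sum.

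Fix a function $B\ge1$ of at most polynomial growth, and define

$$\Delta(\bar R)=\sum_{n\in S}\bar\pi(n)B(n)\sum_{(i,j)}|\bar q_{i,j}(n)-q_{i,j}(n)|.$$

When $B$ bounds the bias terms of a reward, $\Delta$ is the Markov reward error bound. It is the quantity evaluated in [2, Theorem 4.2]. Replacing $B\geq1$ by $\inf B>0$ only changes constants.

**Lemma 2.1.** *Under (A3), $\pi(n)$ decays exponentially in $|n|$. For every perturbed walk, the ratio $a=\bar\pi(0,0)/\pi_0$ satisfies*

$$a\ge c-C\Delta,\qquad |\bar\pi(n)-a\pi(n)|\le C(1+|n|)\Delta\quad(n\in S),$$

*with constants independent of $\bar R$.*

*Proof.* Let $\tau$ be the hitting time of the origin. For a finite set $S_0$, let $\psi_{S_0}(n)$ be the expected time spent in $S_0$ before $\tau$, starting from $n$. This function is bounded by its maximum on $S_0$, and $\mathcal G\psi_{S_0}=-\mathbf 1_{S_0}$ off the origin. After adding a multiple of it to $V$, we may assume $\mathcal GV\le-1+C\mathbf 1_{\{0\}}$. Then

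$$c|n|\le\mathbb E_n\tau\le V(n)\le C(1+|n|).$$

For small $s>0$, bounded increments give $\mathcal Ge^{sV}\le-\frac s2e^{sV}+C\mathbf 1_{\{0\}}$. Hence $\sum\pi e^{sV}<\infty$, which proves the decay.

If the increments of $f$ are at most $D$ in absolute value, stationarity of $\bar\pi$ for $\bar R$ gives

$$\Big|\sum_n\bar\pi(n)\mathcal Gf(n)\Big|\le D\Delta. \tag{2}$$

The choice $f=V$ gives the bound on $a$. For $n\ne0$, the identity $\sum\pi\,\mathcal G\psi_{\{n\}}=0$ shows that $\mathcal G\psi_{\{n\}}=-\mathbf 1_{\{n\}}+(\pi(n)/\pi_0)\mathbf 1_{\{0\}}$. By (2),

$$|\bar\pi(n)-a\pi(n)|\le\psi_{\{n\}}(n)\,\Delta. \tag{3}$$

Finally, $\psi_{\{n\}}(n)\le\mathbb E_n\tau\le C(1+|n|)$. ∎

The lemma explains (A2). If (A2) fails, the construction of [2] changes a rate at $(0,0)$, $(1,0)$ or $(0,1)$ by at least a fixed amount. Its error bound then stays away from zero for all choices of terms.

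We consider two problems.

1. Find the decay of $E(M)=\inf\{\Delta(\bar R):\bar\pi\text{ has size at most }M\}$ as $M\to\infty$.
2. Find how fast the partial sums of one fixed series of terms on $Q$ can approach $\pi$.

## 3 Analytic structure of the stationary distribution

Assumptions (A1)–(A3) hold throughout Sections 3 and 4.

### 3.1 The annulus of geometric terms

Let $P=\rho\sigma\hat q$, and let $X$ be the curve $P=0$ in $\mathbb P^1\times\mathbb P^1$. If the steps lie in no closed half-plane and the drift is non-zero, then $P$ is irreducible of degree two in each variable and $X$ has genus one [8, Lemmas 2.3.2 and 2.3.10]. Thus $X$ is a smooth torus. The differential

$$\Theta=d\rho/P_\sigma=-d\sigma/P_\rho$$

is holomorphic and has no zeros.

In logarithmic coordinates, $\hat q$ is strictly convex on $(0,\infty)^2$, tends to infinity and takes negative values. Its zero set there is therefore a smooth closed curve $O$. Rouché's theorem gives the following fact, and its counterpart with the variables exchanged.

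**(R)** If $t_1,t_2>0$, $\hat q(t_1,t_2)<0$ and $|\rho|=t_1$, then $P(\rho,\cdot)$ has exactly one zero in $|\sigma|<t_2$ and none on $|\sigma|=t_2$.

Let $\Gamma_1(t_1)\subset X$ be the graph of this smaller zero, oriented counterclockwise in $\rho$. Define $\Gamma_2(t_2)$ symmetrically. Since $m_1m_2\ne0$, both curves are defined for all radii near $1$. They are analytic Jordan curves. Each crosses $O$ exactly once and transversally, so neither separates $X$.

Put $\Omega=X\cap\{|\rho|<1,|\sigma|<1\}$, and for $b>0$ put

$$A_b=\{z:e^{-b}<|z|<e^b\},\qquad I_b=(e^{-b},e^b).$$

**Lemma 3.1.** *For some $\beta\in(0,\infty)$ there is a conformal map $z:\Omega\to A_\beta$ that extends conformally across the boundary. It sends $Q$ to $I_\beta$, $\Gamma_1(1)$ to the outer circle and $\Gamma_2(1)$ to the inner circle. Both curves have the boundary orientation.*

*Proof.* By symmetry assume $m_1<0$. Then $\hat q(t,1)<0$ for $t<1$ close to $1$. By (R), the points of $X$ with $|\sigma|=1$ and $|\rho|<1$ form $\Gamma_2(1)$. Those with $|\rho|=t$ and $|\sigma|<1$ form $\Gamma_1(t)$. Hence $\Omega$ is bounded by the disjoint curves $\Gamma_1(1)$ and $\Gamma_2(1)$, and lies to their left.

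Two disjoint non-separating Jordan curves cut a torus into two annuli. The set $\Omega$ is not dense in $X$, so it is one of these annuli. Its conformal map to a round annulus extends by reflection, because the boundary is analytic.

The set $Q=O\cap\Omega$ is an arc joining the two boundary curves. Complex conjugation fixes this arc and preserves each boundary curve, so it acts on $A_\beta$ as a reflection in a line. After a rotation, $Q=I_\beta$. ∎

We identify a neighbourhood of $\overline\Omega$ with one of $\overline{A_\beta}$, and regard $e_n=\rho^{n_1}\sigma^{n_2}$ as a function of $z$. The next lemma is a form of the Cauchy–Weil formula.

**Lemma 3.2.** *For $b>\beta$ there is $t_b>1$ such that every holomorphic $f$ on $A_b$ has an expansion $f=\sum_{n\in S}f[n]e_n$ on $\Omega$ with*

$$|f[n]|\le C_0\,t^{-|n|}\int_{\Gamma_1(t)\cup\Gamma_2(t)}|f|\,|\Theta|\qquad(1\le t\le t_b).$$

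*Here $C_0$ is an absolute multiple of $\sum q_{i,j}$.*

*Proof.* Divided differences give polynomials $P_1,P_2$, of degree at most two in each of four variables, with

$$P(\rho',\sigma')-P(\rho,\sigma)=(\rho'-\rho)P_1+(\sigma'-\sigma)P_2.$$

Fix $(\rho,\sigma)\in\Omega$. As differentials in $(\rho',\sigma')\in X$, we have $P_2\Theta/(\rho'-\rho)=-P_1\Theta/(\sigma'-\sigma)$. The only finite pole of this differential is $(\rho,\sigma)$. It is simple with residue $1$, because $P_1=P_\rho$ and $P_2=P_\sigma$ there. Therefore

$$f(\rho,\sigma)=\frac1{2\pi i}\int_{\Gamma_1(t)}\frac{fP_2\Theta}{\rho'-\rho}-\frac1{2\pi i}\int_{\Gamma_2(t)}\frac{fP_1\Theta}{\sigma'-\sigma}.$$

Choose $t_b$ so that the contours lie in $A_b$ and satisfy $|\rho'|,|\sigma'|\le2$. Expanding the two denominators in geometric series gives the bound. By Cauchy's theorem the coefficients do not depend on $t$. ∎

### 3.2 Integral representation

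Define the generating functions

$$\Pi=\sum_n\pi(n)\rho^{-n_1}\sigma^{-n_2},\qquad \Pi_1=\sum_{j\ge1}\pi(j,0)\rho^{-j},\qquad \Pi_2=\sum_{j\ge1}\pi(0,j)\sigma^{-j}.$$

The balance equations say that

$$\hat q\,\Pi=(\hat q-\hat h)\Pi_1+(\hat q-\hat v)\Pi_2+(\hat q-\hat r)\pi_0. \tag{4}$$

By (A2), $\hat q-\hat r$ has no term $\rho^{-1}\sigma^{-1}$. Split it into Laurent polynomials $s_1+s_2$, with no negative powers of $\sigma$ in $s_1$ and none of $\rho$ in $s_2$. Put

$$N_1=(\hat q-\hat h)\Pi_1+s_1\pi_0,\qquad N_2=(\hat q-\hat v)\Pi_2+s_2\pi_0.$$

Again by (A2), $N_1$ is a polynomial in $\sigma$ and $N_2$ is a polynomial in $\rho$.

Fix $t_1,t_2<1$ with $\hat q(t_1,t_2)<0$. Take them so close to $1$ that $\Pi$ converges near $\{|\rho|\ge t_1,|\sigma|\ge t_2\}$, and that $\Gamma_1(t_1)$ and $\Gamma_2(t_2)$ lie in $\Omega$ on opposite sides of $|z|=1$.

**Theorem 3.3.** *We have $\pi(n)=L(e_n)$ for all $n\in S$, where*

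$$L(f)=\frac1{2\pi i}\int_{\Gamma_1(t_1)}fN_1\Theta-\frac1{2\pi i}\int_{\Gamma_2(t_2)}fN_2\Theta. \tag{5}$$

*Each $N_j$ continues meromorphically from its contour to a neighbourhood of $\overline{A_\beta}$. The sum $N=N_1+N_2$ of these continuations vanishes identically if and only if $\Pi$ is rational.*

*Proof.* By (4) and Cauchy's formula,

$$\pi(n)=\frac1{(2\pi i)^2}\oint_{|\rho|=t_1}\oint_{|\sigma|=t_2}e_n\frac{N_1+N_2}{P}\,d\sigma\,d\rho.$$

Integrate the $N_1$ term first in $\sigma$, and the $N_2$ term first in $\rho$. By (R), each inner integral has one residue. This gives (5).

For the continuation, let $\xi_1$ and $\xi_2$ be the involutions of $X$ that preserve $\rho$ and $\sigma$, respectively. They have fixed points, so in a flat coordinate $s$ they have the form $s\mapsto\text{const}-s$. By (R), the curves

$$\Gamma_1(t_1),\quad \xi_2\Gamma_2(t_2),\quad \xi_1\Gamma_1(t_1),\quad \Gamma_2(t_2)$$

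are disjoint, so they cut $X$ into four annuli. All four sign patterns of $(|\rho|-t_1,|\sigma|-t_2)$ occur on $O$. Each pattern therefore describes one annulus, and the curves occur in the displayed cyclic order.

Pass to the covering cylinder on which these curves stay closed. Take consecutive lifts $\Lambda_1,\dots,\Lambda_4$ in this order, and write $[\Lambda_i,\Lambda_j]$ for the closed band between two lifts. The function $\Pi_1$ is holomorphic near $[\Lambda_1,\Lambda_3]$. It is invariant under the lift of $\xi_1$ that exchanges $\Lambda_1$ and $\Lambda_3$. The same holds for $\Pi_2$, $[\Lambda_2,\Lambda_4]$ and $\xi_2$. On $[\Lambda_2,\Lambda_3]$, equation (4) gives

$$\hat h\Pi_1+\hat v\Pi_2+\hat r\pi_0=0. \tag{6}$$

The function $\hat h$ has degree one in $1/\sigma$, so it does not vanish identically on $X$. Neither does $\hat v$. Thus (6) continues both $\Pi_1$ and $\Pi_2$ to a neighbourhood of $[\Lambda_1,\Lambda_4]$.

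The translation $\xi_2\xi_1$ sends $\Lambda_1$ to a curve strictly between $\Lambda_2$ and $\Lambda_4$. The two invariances and (6) give

$$\Pi_1\circ\xi_2\xi_1=a_1\Pi_1+a_2$$

near $\Lambda_1$, where $a_1\not\equiv0$ and $a_2$ are meromorphic on the cylinder. The translates of $[\Lambda_1,\xi_2\xi_1\Lambda_1]$ tile the cylinder. Hence $\Pi_1$, and then $\Pi_2$, continues to the whole cylinder. A neighbourhood of $\overline{A_\beta}$ has a one-to-one lift containing $\Lambda_1$ and another containing $\Lambda_4$. These lifts give the continuations of $N_1$ and $N_2$.

If $N\equiv0$, then (5) is a finite sum of residues of $fN_1\Theta$. Applying it to $f=(1-x\rho)^{-1}(1-y\sigma)^{-1}$ shows that $\sum\pi(n)x^{n_1}y^{n_2}$ is rational. Conversely, if $\Pi$ is rational, then $N_1+N_2$ is meromorphic on $X$. By (6) it vanishes on an open set, and so everywhere. ∎

### 3.3 The exponent

Let $u_b$ be the harmonic measure of $I_b$ in $A_b$. This is the bounded harmonic function on $A_b\setminus I_b$ with value $1$ on $I_b$ and $0$ on the two circles. Let $Z$ be the finite set consisting of the poles of $N_1$ in $1<|z|<e^\beta$ and the poles of $N_2$ in $e^{-\beta}<|z|<1$. Define

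$$\omega_Q=u_\beta(-1),\qquad \omega=\min\{u_\beta(z):z\in Z\cup\{-1\}\}. \tag{7}$$

Then $0<\omega\le\omega_Q<1$. The number $\omega_Q$ depends only on the interior rates. In the coordinate $\log z$, it is the probability that Brownian motion started at the centre of a $2\beta\times2\pi$ rectangle leaves through a side of length $2\beta$.

Moving the contours in (5) towards the unit circle gives, for small $\delta>0$,

$$\begin{aligned}L(f)={}&\frac1{2\pi i}\oint_{|z|=e^{\delta}}fN_1\Theta+\frac1{2\pi i}\oint_{|z|=e^{-\delta}}fN_2\Theta\\&+\sum_{z\in Z,\,|z|>1}\operatorname{Res}_z fN_1\Theta-\sum_{z\in Z,\,|z|<1}\operatorname{Res}_z fN_2\Theta.\end{aligned} \tag{8}$$

Both circles are oriented counterclockwise.

## 4 Error bounds and the size of the coefficients

### 4.1 Lower bound

Let $\tilde\pi$ be a geometric sum with points $z_k\in I_\beta$, and let $f$ be as in Lemma 3.2. For every real $a$,

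$$aL(f)=\sum_kc_kf(z_k)+\sum_nf[n]\big(a\pi(n)-\tilde\pi(n)\big). \tag{9}$$

We look for bounded functions that are small on all of $Q$, while $L(f)$ is much larger.

**Lemma 4.1.** *For $b>0$ and $T>1$ there is a holomorphic function $f_{b,T}$ on $A_b$ with*

$$\tfrac12(T^{-u_b}-T^{-1})\le|f_{b,T}|\le T^{-u_b}.$$

*On the unit circle, $f_{b,T}$ is real and at least $\frac12T^{-u_b}$. The minimum of $u_b$ on that circle is $u_b(-1)$, and $u_b(z)$ is continuous in $(b,z)$.*

*Proof.* The map $z+1/z$ sends $A_b$ onto the interior of an ellipse. Compose it with the Riemann map of the ellipse that sends $2$ to $0$ with positive derivative, and call the result $\chi$. By symmetry, $\chi^{-1}([0,1))=I_b$, and the unit circle is mapped onto $[\chi(-1),0]$.

The function $\Psi=\frac4\pi\operatorname{artanh}\sqrt\chi$ is defined up to sign and takes values in the strip $|\operatorname{Im}\Psi|<1$. Comparing boundary values gives $u_b=1-|\operatorname{Im}\Psi|$. On the unit circle $\Psi$ is purely imaginary, and

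$$u_b=1-\tfrac4\pi\arctan\sqrt{|\chi|}. \tag{10}$$

This locates the minimum. Continuity follows from the continuous dependence of the Riemann map on the ellipse.

Put $f_{b,T}=T^{-1}\cos(\Psi\log T)$. This is even in $\sqrt\chi$, so it is holomorphic. The inequalities follow from $\sinh|y|\le|\cos(x+iy)|\le\cosh y$ and $\cos(iy)=\cosh y$. ∎

**Proposition 4.2.** *Suppose that $\Pi$ is not rational, and let $\gamma>\omega$. There are $c,T_0>0$ with the following property. If $a\ge0$, and a geometric sum $\tilde\pi$ of size at most $M$ satisfies $|\tilde\pi(n)-a\pi(n)|\le\varepsilon(1+|n|)$ on $S$, then*

$$c\,a\,T^{-\gamma}\le M/T+\varepsilon\qquad(T\ge T_0). \tag{11}$$

*Proof.* We construct $b>\beta$ and holomorphic functions $f_T$ such that, for large $T$,

$$|f_T|\le C\text{ on }A_b,\qquad |f_T|\le C/T\text{ on }I_\beta,\qquad |L(f_T)|\ge cT^{-\gamma}.$$

Lemma 3.2 with $t=t_b$ then gives $\sum(1+|n|)|f_T[n]|\le C$, and (9) gives (11).

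*Case $\omega=\omega_Q$.* Choose a non-zero polynomial $p(z)$ such that $pN_1$ and $pN_2$ are holomorphic near $\overline{A_\beta}$. Write $pN\Theta=\phi(z)\,dz/z$. By Theorem 3.3, $\phi\not\equiv0$. Choose $b>\beta$ such that $\phi$ is bounded and holomorphic on $A_b$ and $u_b(-1)<\gamma$. Put

$$f_T(z)=p(z)\,\overline{\phi(1/\bar z)}\,f_{b,T}(z).$$

The first two bounds follow from Lemma 4.1. Both contours in (5) can now be moved to the unit circle, so

$$L(f_T)=\frac1{2\pi}\int_0^{2\pi}|\phi(e^{i\theta})|^2f_{b,T}(e^{i\theta})\,d\theta.$$

The integrand is non-negative. A fixed arc around $-1$ on which $u_b<\gamma$ contributes at least $cT^{-\gamma}$.

*Case $\omega=u_\beta(z_0)<\omega_Q$ with $z_0\in Z$.* Choose a polynomial $p$ that cancels the poles of $N_1,N_2$ on the unit circle and all the poles counted in $Z$, except that it leaves a simple pole at $z_0$. Choose $b>\beta$ with $u_b(z_0)<\min\{\gamma,u_b(-1)\}$, and put $f_T=pf_{b,T}$. Letting $\delta\to0$ in (8) gives

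$$L(f_T)=a_0f_{b,T}(z_0)+O(T^{-u_b(-1)}),\qquad a_0\ne0.$$

By Lemma 4.1, the first term has modulus of order $T^{-u_b(z_0)}$, so it dominates. ∎

### 4.2 Construction of the perturbed random walk

For a real measure $\nu$ on $I_\beta$, write $\|\nu\|$ for its total variation and put $\pi_\nu(n)=\int e_n\,d\nu$. For a function $d$ on $S$, put $\|d\|_\alpha=\sup_n|d(n)|\alpha^{-|n|}$.

**Lemma 4.3.** *Let $0<\gamma<\omega$. There are $b<\beta$, $\alpha<1$ and $C$ such that the following hold for all $T\ge2$.*

1. *Some real measure $\nu_T$ on $\overline{I_b}$ satisfies $\|\nu_T\|\le CT^{1-\gamma}$ and $\|\pi_{\nu_T}-\pi\|_\alpha\le CT^{-\gamma}$.*
2. *Every real measure $\nu$ on $\overline{I_b}$ satisfies $\|\pi_\nu\|_\alpha\le\|\nu\|$. There is a real measure $\nu'$ on $\overline{I_b}$ with at most $C\log T$ atoms such that $\|\nu'\|\le\|\nu\|$ and $\|\pi_{\nu'}-\pi_\nu\|_\alpha\le\|\nu\|/T$.*

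*Proof.* Write the residues in (8) as integrals over small circles. Then $|L(f)|\le C\max_{\mathcal K}|f|$, where the compact set $\mathcal K$ can be taken arbitrarily close to $Z\cup\{|z|=1\}$. Choose $\mathcal K$ and $b<\beta$ so that these circles and the poles they enclose lie in $A_b$, and $u_b\ge\gamma$ on $\mathcal K$. Fix $b'\in(b,\beta)$, and let $\alpha<1$ bound $|\rho|$ and $|\sigma|$ on $\overline{A_{b'}}$.

Let $\mathcal H$ be the space of continuous functions on $\overline{A_b}$ that are holomorphic inside. Write $\|f\|_I$ and $\|f\|_A$ for the suprema on $I_b$ and $A_b$. The maximum principle for $\log|f|$ gives the two-constants inequality $|f|\le\|f\|_I^{u_b}\|f\|_A^{1-u_b}$. Hence

$$|L(f)|\le C\|f\|_I^\gamma\|f\|_A^{1-\gamma}\le C\big(T^{1-\gamma}\|f\|_I+T^{-\gamma}\|f\|_A\big).$$

Embed $\mathcal H$ diagonally in $C(\overline{I_b})\oplus\mathcal H$, with the weighted norm on the right. The Hahn–Banach and Riesz theorems give a complex measure $\nu$ with

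$$\|\nu\|\le CT^{1-\gamma},\qquad \Big|L(f)-\int f\,d\nu\Big|\le CT^{-\gamma}\|f\|_A.$$

Take $f=e_n$, which is real on $I_b$, and put $\nu_T=\operatorname{Re}\nu$. This proves part 1.

The first claim of part 2 follows from $|e_n|\le\alpha^{|n|}$. For the second, the moment vector $(\int z^jd\nu)_{|j|\le D}$ lies in $\|\nu\|$ times the convex hull of $\{\pm(z^j)_{|j|\le D}:z\in\overline{I_b}\}$. By Carathéodory's theorem, some $\nu'$ with at most $2D+2$ atoms and $\|\nu'\|\le\|\nu\|$ has the same moments. By Cauchy's estimates, the Laurent series of $e_n$ truncated at degree $D$ has error at most $Ce^{-(b'-b)D}\alpha^{|n|}$ on $\overline{I_b}$. Taking $D$ of order $\log T$ finishes the proof. ∎

These approximations need not be positive. The next lemma corrects this, and then applies the flow balance of [2, Theorem 3.1] in both directions along the axes.

**Lemma 4.4.** *Fix $\alpha<1$. Let $\tilde\pi$ be a geometric sum with $K$ terms and size at most $M$, and suppose that $\|\tilde\pi-\pi\|_\alpha\le\varepsilon$ with $\varepsilon>0$. There is a perturbed walk with at most $K+2$ terms and size at most $M+4\varepsilon$ such that*

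$$\Delta(\bar R)+\sum_n|\bar\pi(n)-\pi(n)|\le C\varepsilon.$$

*Only rates along the axes are changed.*

*Proof.* By Lemma 3.1, $Q$ contains points $(\rho',\sigma')$ and $(\rho'',\sigma'')$ with $\rho'\ge\alpha$ and $\sigma''\ge\alpha$. Add these two terms to $\tilde\pi$, each with coefficient $2\varepsilon$, and write the result as $\pi+d$. With $w_j=(\rho')^j+(\rho'')^j$,

$$d(j,0)\ge\varepsilon w_j,\qquad |d(j,n_2)|\le3\varepsilon w_j. \tag{12}$$

The analogous bounds hold in the other direction.

The function $d$ satisfies the interior balance equations and tends to zero at infinity. A negative minimum would propagate backwards along a step $(1,j)$ of positive rate until it reached an axis, where $d>0$. Thus $d\ge0$. Put $\bar\pi=(\pi+d)/\Sigma$, where $\Sigma=1+\sum d$ lies in $[1,1+C\varepsilon]$. The claims on the size and on the distance to $\pi$ follow.

The net inflow $\bar\pi\mathcal G=d\mathcal G/\Sigma$ is supported on the axes and has total sum zero. For $j\ge1$ put

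$$J(j)=\sum_{i\ge j}(\bar\pi\mathcal G)(i,0).$$

If $J(j)\ge0$, add $J(j)/\bar\pi(j,0)$ to the rate from $(j,0)$ to $(j-1,0)$. Otherwise add $|J(j)|/\bar\pi(j-1,0)$ to the reverse rate. The net inflow at $(j,0)$ changes by $J(j+1)-J(j)$ and becomes zero. Treat the vertical axis in the same way. Balance at the origin follows because the total is zero.

By (12), $|J(j)|\le C\varepsilon w_j/\Sigma$, while $\bar\pi(j,0)$ and $\bar\pi(j-1,0)$ are at least $\varepsilon w_j/\Sigma$. The new rates are therefore bounded. Since $B$ grows polynomially and $w_j$ decays exponentially, $\Delta\le C\varepsilon$. ∎

### 4.3 The optimal error bound

**Theorem 4.5.** *Assume (A1)–(A3), and suppose that $\Pi$ is not rational. Then $E(M)>0$ for every $M$, and*

$$E(M)=M^{-\omega/(1-\omega)+o(1)}\qquad(M\to\infty).$$

*The same holds with $\sum_n|\bar\pi(n)-\pi(n)|$ in place of $\Delta$. Every exponent below $\omega/(1-\omega)$ is attained with $O(\log M)$ terms, by changing only rates along the axes.*

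*Proof.* Let $\omega<\gamma<1$ and $M\geq1$. By Lemma 2.1, either $\Delta$ exceeds a fixed positive constant, or Proposition 4.2 applies with $a\ge c$ and $\varepsilon=C\Delta$. In both cases,

$$cT^{-\gamma}\le M/T+\Delta\qquad(T\ge T_0). \tag{13}$$

Take $T^{1-\gamma}$ to be a large constant times $M$. This gives $\Delta\ge cM^{-\gamma/(1-\gamma)}$. For the distance to $\pi$, use Proposition 4.2 with $a=1$.

Now let $0<\gamma<\omega$. The two parts of Lemma 4.3 give a geometric sum with $O(\log T)$ terms, size $O(T^{1-\gamma})$ and error $O(T^{-\gamma})$ in $\|\cdot\|_\alpha$. Apply Lemma 4.4, and take $T^{1-\gamma}$ to be a small constant times $M$. Both errors are then $O(M^{-\gamma/(1-\gamma)})$. Let $\gamma\to\omega$ in the two bounds. ∎

A relative error $\delta$ in each coefficient can change $\bar\pi(0,0)$ by $\delta\sum|c_k|$. The next corollary includes this error in the bound.

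**Corollary 4.6.** *Under the assumptions of Theorem 4.5,*

$$\inf_{\bar R}\Big(\Delta(\bar R)+\delta\sum_k|c_k|\Big)=\delta^{\omega+o(1)}\qquad(\delta\downarrow0).$$

*Moreover, every perturbed walk with positive coefficients has $\Delta\ge E(1)>0$.*

*Proof.* Take $T=1/\delta$ in (13) and in the construction. If all coefficients are positive, the size equals $\bar\pi(0,0)\le1$. ∎

### 4.4 Infinite sums of geometric terms

We now require that a term is never changed once it has been added, as in the compensation approach.

**Theorem 4.7.** *Assume (A1)–(A3), and suppose that $\Pi$ is not rational.*

1. *For every $\gamma\in(0,\omega)$ there are real $c_k$ and points $(\rho_k,\sigma_k)\in Q$, with all $\rho_k$ distinct and all $\sigma_k$ distinct, such that*
$$\sum_{n\in S}\Big|\pi(n)-\sum_{k=1}^Kc_k\rho_k^{n_1}\sigma_k^{n_2}\Big|=O(K^{-\gamma}).$$
2. *For $\gamma>\omega$, no series of terms on $Q$ has this rate, even with the supremum over $n$ in place of the sum. No series of terms on $Q$ with $\sum|c_k|<\infty$ has sum $\pi$.*

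*Proof.* For part 1, fix $\gamma'\in(\gamma,\omega)$ and use Lemma 4.3 with $\gamma'$. Choose an integer $T_1$ with $T_1^{1-\gamma'}\ge4$, and put $T_j=T_1^j$. We build the series in blocks. Let $\kappa_j$ be the atomic measure formed by the first $j$ blocks, with $\kappa_0=0$.

Apply Lemma 4.3(2) to $\nu_{T_j}-\kappa_{j-1}$ with $T=T_j$. This gives a measure $\nu'_j$ with $O(j)$ atoms. Block $j$ consists of $T_j$ consecutive copies of the list of atoms of $\nu'_j/T_j$. Move its points slightly within $\overline{I_b}$, so that no value of $\rho$ or of $\sigma$ is used twice. The map $z\mapsto(e_n(z))_n$ is continuous in $\|\cdot\|_\alpha$ on $\overline{I_b}$, by Cauchy's estimates on $A_{b'}$. The moves can therefore be chosen to change every partial sum of the block by at most $1/T_j$ in this norm.

We have $\|\kappa_j\|\le2\|\kappa_{j-1}\|+CT_j^{1-\gamma'}$. By induction, $\|\kappa_j\|$ and $\|\nu'_j\|$ are $O(T_j^{1-\gamma'})$. It follows that $\|\pi_{\kappa_j}-\pi\|_\alpha=O(T_j^{-\gamma'})$.

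Up to the small moves, a partial sum ending in block $j$ is a convex combination of $\kappa_{j-1}$ and $\kappa_{j-1}+\nu'_j$, plus a measure of variation at most $\|\nu'_j\|/T_j$. Its error is therefore also $O(T_j^{-\gamma'})$. Its index satisfies $K\le CjT_j$, so the error is $O(K^{-\gamma})$. Summing $\alpha^{|n|}$ over $S$ proves part 1.

For part 2, suppose that the supremum of the error is $O(K^{-\gamma})$. We may assume $\omega<\gamma<1$. Subtracting consecutive partial sums at the origin gives $|c_k|\le Ck^{-\gamma}$. The $K$th partial sum thus has size $O(K^{1-\gamma})$. Apply Proposition 4.2 with $a=1$, $T=K$ and an exponent $\gamma'\in(\omega,\gamma)$. It gives $K^{-\gamma'}=O(K^{-\gamma})$, a contradiction.

If $\sum|c_k|<\infty$ and the sum is $\pi$, then the partial sums converge uniformly and have bounded size. This also contradicts (11) for large $T$. ∎

## 5 Example: random walk with joint departures

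In the example of [2], each of two queues receives jobs at rate $\lambda$. When both are non-empty, they complete a joint service at rate $\mu$. A queue that is alone is served at rate $\mu^*$. Scale time so that $\mu=1$, and write

$$\ell=\lambda/\mu\in(0,1),\qquad \eta=\mu^*/\mu\in(0,1),\qquad \epsilon=1-\ell.$$

Assumptions (A1) and (A2) hold, and the walk is irreducible. For the rest of (A3), use the norm

$$\|n\|=\big(n_1^2-(2-\eta)n_1n_2+n_2^2\big)^{1/2}.$$

Its derivative along the local drift is $-\epsilon\eta|n|/(2\|n\|)$ in the interior and $\ell\eta/2-\eta$ on the axes. Both are at most $-\epsilon\eta/2$. Its Hessian is $O(1/|n|)$, so a multiple of $\|n\|$ satisfies (A3).

### 5.1 The value of the exponent

Consider the curve

$$\mathcal C=\{(2-2\cos\theta)(1/\ell-e^{i\theta}):0\le\theta\le2\pi\}.$$

For $0<\theta<\pi$, the modulus increases strictly and the imaginary part is negative. So $\mathcal C$ is a counterclockwise Jordan curve, symmetric about the real axis. It lies in the closed right half-plane, and its closed interior contains $[0,4(1+1/\ell)]$. Let $U$ be its exterior, including $\infty$, and let $g$ be the Green function of $U$ with pole at $\infty$. Put

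$$\rho_*=\frac{\sqrt{1+8\ell}-1}2,\qquad \zeta_*=-\frac{(1-\rho_*)^3}{\rho_*^2(1+\rho_*)}.$$

For $\eta=1/2$, the distribution $\pi$ is the product form with parameters $(\rho_*,\rho_*)$ [2, 11].

**Theorem 5.1.** *Let $\ell,\eta\in(0,1)$ and $\eta\ne1/2$. Then $\Pi$ is not rational, and*

$$\omega=\omega_Q=\frac2\pi\arctan\sinh\frac{g(\zeta_*)}2\le\frac2\pi\arctan\sqrt{\frac{|\zeta_*|}{4(1+1/\ell)}}. \tag{14}$$

*In particular, $\omega$ does not depend on $\eta$. As $\epsilon\to0$, we have $c\epsilon^3\le\omega\le C\epsilon^3$.*

*Proof.* **The annulus.** Here $P=\rho^2\sigma^2-(1+2\ell)\rho\sigma+\ell(\rho+\sigma)$. On $X$, the numbers $x=1/\rho$, $y=1/\sigma$ and $w=\rho\sigma/\ell$ satisfy

$$x+y+w=2+1/\ell,\qquad xyw=1/\ell.$$

They are therefore the three solutions $s$ of

$$(s-1)^2(s-1/\ell)/s=\zeta$$

for one value of $\zeta$. The left side maps the unit circle onto $\mathcal C$. By the argument principle, the unit disc contains one solution when $\zeta\in U$, and two when $\zeta$ is inside $\mathcal C$. It follows that $|w|<1$ on $\Omega$, and that $\zeta:\Omega\to U$ is the quotient by the exchange of $\rho$ and $\sigma$.

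This exchange swaps the boundary circles of $A_\beta$ and preserves $Q$, so it is $z\mapsto1/z$. Its fixed points are $z=1$, which is $(\rho_*,\rho_*)$, and $z=-1$, which is $(0,0)$. They correspond to $\zeta=\zeta_*$ and $\zeta=\infty$. The unit circle is the set $\sigma=\bar\rho$.

For $b=\beta$, the map $\chi$ of Lemma 4.1 is thus a Riemann map of $U$ composed with $\zeta$. By symmetry of the Green function, $|\chi(-1)|=e^{-g(\zeta_*)}$. Now (10) gives the formula for $\omega_Q$. The inequality in (14) follows by comparing $g$ with the Green function of the complement of $[0,4(1+1/\ell)]$.

**The poles.** Put $G(w)=\sum_{j\ge1}\pi(j,0)w^j$. By symmetry of the walk, $\Pi_2=G(1/\sigma)$. For $(\rho,\sigma)\in\Omega$ near $\Gamma_1(1)$, the point $(\rho,1/w)$ lies on $X$ and in the domain of convergence of $\Pi$. Equation (6) at that point, multiplied by $\sigma$, reads

$$H_1\Pi_1=-(\sigma-\ell)\big(G(w)+\pi_0\big)-\eta\sigma(1-w)\frac{G(w)}w, \tag{15}$$

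where $H_1=\sigma(1-\eta+\eta\rho)-\ell$. The right side is holomorphic near $\overline\Omega$, so (15) gives the continuation of $\Pi_1$. We take $s_1=s_2=(\rho\sigma-1)/2$, so that

$$N_1=\big(\rho\sigma-1+\eta(1-\rho)\big)\Pi_1+\tfrac12(\rho\sigma-1)\pi_0.$$

Exchanging the variables gives $H_2$ and $N_2$. At $(0,0)$, equation (15) gives $\Pi_1=-\pi_0$. Hence

$$N(0,0)=(1-2\eta)\pi_0\ne0, \tag{16}$$

and $\Pi$ is not rational.

A pole of $N_1$ in $\Omega$ must be a zero of $H_1$. At such a zero, $\rho=(1-\eta)w/(1-\eta w)$ and $\ell(x+w-2)+\eta(1/x-1)=0$. Eliminating $x=1/\rho\ne1$ gives

$$\ell\big(1-(1-\eta)w\big)(1-\eta w)-\eta(1-\eta)w=0.$$

This quadratic is positive at $0$ and at $+\infty$, and negative at $1$. Its only root in the unit disc lies in $(0,1)$, and then $\rho,\sigma>0$. The same argument applies to $N_2$. Thus $Z\subset Q$, where $u_\beta=1$, and so $\omega=\omega_Q$.

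**Heavy traffic.** Since $\epsilon=(1-\rho_*)(2+\rho_*)/2$, the number $|\zeta_*|$ has order $\epsilon^3$. It remains to show that $g(\zeta_*)$ has order $|\zeta_*|$.

For $\ell\ge1/2$, the curve $\mathcal C$ lies in the half-disc $\{\operatorname{Re}\zeta\ge0,|\zeta|\le12\}$. The Green function of the complement of this half-disc has a positive normal derivative at $0$. This gives $g(\zeta_*)\ge c|\zeta_*|$.

For the other direction, comparison with $[0,8]$ gives $g\le C$ on $U\cap\{|\zeta|\le1\}$. Let $\Phi(s)$ be the angle of the arc $U\cap\{|\zeta|=s\}$. We use the Beurling–Ahlfors estimate [10, Section IV.6]. It bounds the harmonic measure of $\{|\zeta|=1\}$, seen from $\zeta_*$ in $U\cap\{|\zeta|<1\}$, by

$$C\exp\Big(-\pi\int_{2|\zeta_*|}^{1/2}\frac{ds}{s\,\Phi(s)}\Big),$$

with an absolute constant $C$.

In this range, let $\theta\in(0,\pi/3)$ be the parameter of the point of $\mathcal C$ with modulus $s$. Then $s$ has order $\theta^2(\epsilon+\theta)$. Since $s\ge c\epsilon^3$, it follows that $\theta$ has order $s^{1/3}$. Therefore

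$$\Phi(s)=\pi+2\arctan\frac{1/\ell-\cos\theta}{\sin\theta}\le\pi+C(\epsilon s^{-1/3}+s^{1/3}).$$

The last term has bounded integral against $ds/s$ over this range. The harmonic measure is thus at most $C|\zeta_*|$. By the maximum principle, the same bound holds for $g(\zeta_*)$. ∎

Several experiments in [2] use $\lambda=0.2$ and $\mu=0.6$, so that $\ell=1/3$. Then $|\zeta_*|=0.5237\ldots$, and (14) gives

$$\omega<0.114,\qquad (1-\omega)/\omega>7.7.$$

For $\eta\neq1/2$ and all sufficiently small $\delta$, an error bound of $\delta$ therefore needs $\sum|c_k|>\delta^{-7.7}$.

### 5.2 A lower bound that is uniform in the load

The constants in Theorem 4.5 depend on the walk. In this example, (16) allows us to control them as the load tends to one.

**Theorem 5.2.** *Fix $\eta\in(0,1)$ with $\eta\ne1/2$. There are $\kappa,c,\epsilon_0>0$ such that the following holds for $\epsilon<\epsilon_0$. If a perturbed walk satisfies $\Delta(\bar R)\le\epsilon^\kappa$ or $\sum_n|\bar\pi(n)-\pi(n)|\le\epsilon^\kappa$, then*

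$$\sum_k|c_k|\ge\exp(c\,\epsilon^{-3}).$$

*Proof.* Assume $\ell\ge1/2$. All constants depend only on $\eta$, and $\|\cdot\|_1$ denotes the sum of absolute values over $S$.

**Step 1: drift estimates.** For $D\ge1$, the function $V_D=(D^2+\|n\|^2)^{1/2}$ has bounded gradient and Hessian $O(1/D)$. Hence $\mathcal GV_D\le-c\epsilon\|n\|/V_D+C/D$. By (2),

$$\bar\pi(\|n\|>D)\le C\epsilon^{-1}(D^{-1}+\Delta). \tag{17}$$

The same bound holds for $\pi$, with $\Delta=0$.

Next let $\varphi(n)=\|n\|^{-s}$ for $n\ne0$, and $\varphi(0)=0$. The first-order term in the Taylor expansion of $\mathcal G\varphi$ is non-negative. Steps to the east and north have rate at least $1/2$ everywhere, so the second-order term is at least $s(c(s+1)-C)\|n\|^{-s-2}$. Fix $s$ large. Then $\mathcal G\varphi\ge c\|n\|^{-s-2}$ outside a finite set $S_0$ that does not depend on $\ell$.

From any state of $S_0$, the origin is hit within time one with probability at least $c$. Hence $\psi_{S_0}\le C$. For a suitable constant $C_1$, the function $W=C_1\psi_{S_0}-\varphi$ is uniformly bounded and satisfies $\mathcal GW\le-c\|n\|^{-s-2}$ for all $n\ne0$. Dynkin's formula gives the first bound in

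$$\psi_{\{n\}}(n)\le C\|n\|^{s+2},\qquad \pi_0\ge c\,\epsilon^{s+2}. \tag{18}$$

For the second, $\sum\pi\,\mathcal GW=0$ gives $\pi_0\ge c\sum_{n\ne0}\pi(n)\|n\|^{-s-2}$. By (17), at least half the mass of $\pi$ lies in $\|n\|\le C/\epsilon$.

**Step 2: a test function.** Put $p=H_1H_2$ and $Y=pN$. By (15), both are holomorphic near $\overline\Omega$ and bounded by $C$ on $\overline\Omega$. They are symmetric in $\rho,\sigma$ and commute with conjugation, so they are real on the unit circle. By (16), $|Y(0,0)|\ge c\pi_0$.

The reflection $(\rho,\sigma)\mapsto(\bar\sigma,\bar\rho)$ fixes the unit circle and sends $\Theta$ to $-\overline\Theta$. Along the circle, $\Theta/i$ is therefore real. It has constant sign because $\Theta$ has no zeros. For $f=pYf_{b,T}$, with $T=e^{1/\omega}$ and $b$ slightly above $\beta$, we obtain

$$|L(f)|=\frac1{2\pi}\int_{|z|=1}Y^2f_{b,T}\,|\Theta|.$$

Since $P_\sigma(0,0)=\ell$, a neighbourhood of $(0,0)$ in $\Omega$ is a graph over a disc $|\rho|<\delta_0$, on which $|\Theta|\ge c|d\rho|$. The radius $\delta_0<1/4$ can be chosen independently of $\ell$. This neighbourhood misses $Q$, because $x<2+1/\ell\le4$ on $Q$. Harnack's inequality gives $u_\beta\le3\omega$ for $|\rho|\le\delta_0/2$.

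By Cauchy's estimate, $|Y|\ge c\pi_0$ on a smaller disc $|\rho|\le c\pi_0$. The unit circle passes through the centre of this disc and leaves it. Lemma 4.1 now gives

$$\liminf_{b\downarrow\beta}|L(f)|\ge c\pi_0^3.$$

On $\Gamma_1(1)$ we have $|w|\le1$ and $|\sigma|=\ell|w|$, so $|P_\sigma|=|\sigma-1/w|\ge\epsilon$. By symmetry, $\int_{\partial\Omega}|\Theta|\le4\pi/\epsilon$. Lemma 3.2 with $t=1$ gives $|f[n]|\le C/\epsilon$. Also $|f|\le C/T$ on $Q$. Equation (9) with $a=1$ yields

$$c\pi_0^3\le e^{-1/\omega}\sum_k|c_k|+\epsilon^{-1}\|\bar\pi-\pi\|_1. \tag{19}$$

**Step 3: conclusion.** Suppose that $\|\bar\pi-\pi\|_1\le\epsilon^{3s+8}$. For small $\epsilon$, (18), (19) and Theorem 5.1 give

$$\sum_k|c_k|\ge c\,\epsilon^{3s+6}e^{1/\omega}\ge\exp(c\,\epsilon^{-3}).$$

Suppose instead that $\Delta\le D^{-s-5}$, where $D=\epsilon^{-3s-10}$, and put $a=\bar\pi(0,0)/\pi_0$. Sum (3) over $\|n\|\le D$ using (18), and use (17) for the remaining states. This gives

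$$|1-a|\le\|\bar\pi-a\pi\|_1\le CD^{s+4}\Delta+\frac{C(1+a)}{\epsilon D}\le C(1+a)\epsilon^{3s+9}.$$

For small $\epsilon$ it follows that $a\le2$ and $\|\bar\pi-\pi\|_1\le\epsilon^{3s+8}$, which is the previous case. Take $\kappa=(3s+10)(s+5)$. ∎

Choose $\epsilon$ to be a small constant times $(\log M)^{-1/3}$. Theorem 5.2 then shows that, for every large $M$, there is a load at which $E(M)\ge c(\log M)^{-\kappa/3}$. In particular, no power law in $M$ holds uniformly in the load.

## 6 Discussion

For the walks considered here, inhomogeneous perturbation can reach any accuracy, but only with coefficients whose size grows at a rate fixed by $\omega$. Adding terms or moving them along $Q$ cannot improve this rate. In the rounding model of Corollary 4.6, asymptotically a fraction $\omega$ of the digits in the coefficients survives in the final bound. For joint departures outside the product-form case, this fraction is below $0.114$ at load $1/3$ and vanishes cubically in heavy traffic.

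The lower bounds concern the representation (1) with points on $Q$. They do not cover terms off the curve, and they do not exclude a better conditioned basis for the same functions. The upper bound is an existence result. It concerns $\Delta$ itself and does not impose the one-sided condition under which [2] evaluates $\Delta$ in closed form. We have not identified the $o(1)$ term in Theorem 4.5, decided the case $\gamma=\omega$ in Theorem 4.7, or optimized $\kappa$ in Theorem 5.2.
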